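# Sharp A Posteriori Error Bounds for Reweighted ℓ₁ Minimization at Global Minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen and Zhou derived the error bound $\|x^k-x^*\|\le\gamma\|x^{k+1}-x^k\|$ for the iteratively reweighted ℓ₁ minimization algorithm (IRL1), with a constant $\gamma$ that depends on the matrix. We determine the worst-case order of $\gamma$, for large $k$, when the iterates converge to a strictly complementary global minimizer. We cover the ℓ₂-ℓ_p problem $(0<p<1)$ and the log-sum problem $(p=0)$, with smoothing parameter $\varepsilon\le\eta(|x_i^*|+\varepsilon)$ on the support for a fixed $\eta<1$. Let $R$ be the ratio of the sum to the minimum of the numbers $(|x_i^*|+\varepsilon)^p$ over the support. The worst case over all matrices is of exact order $R^{1-2/\sigma}$, where $\sigma=\sigma(p,\eta)$ is the zero of an explicit integral. The exponent is $(1+p)/(3+p)$ for $\eta=0$, $p>0$. For the log-sum problem, $R$ is the number $s$ of nonzero entries and the exponent tends to $1/3$ as $\eta\to0$. The order is attained with equal entries and matrices of polylogarithmic condition number. For $p>0$ and unrestricted $R$, the worst case is exponential in $s$.

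**Keywords.** ℓ_p minimization, log-sum penalty, global minimizers, error bounds, linear convergence, lower bounds.

**AMS subject classification.** 90C26, 90C46, 65K10

## 1 Introduction

Reweighted ℓ₁ algorithms [1, 3, 7] compute sparse vectors by replacing a nonconvex problem with a sequence of convex ones. We consider

$$\min_{x\in\mathbb R^n} f(x):=\|Ax-b\|^2+\lambda\sum_{i=1}^n\varphi(|x_i|+\varepsilon), \tag{1.1}$$

where $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$, $\lambda>0$, $\varepsilon\ge0$, and

$$\varphi(t)=\frac{t^p-1}{p}\quad(0<p<1),\qquad \varphi(t)=\log t\quad(p=0).$$

For $p>0$, this is the ℓ₂-ℓ_p problem with penalty parameter $\lambda/p$. For $p=0$, it has the log-sum penalty of Candès, Wakin and Boyd [1], and we require $\varepsilon>0$. The IRL1 is

$$x^{k+1}\in\arg\min_{x\in\mathbb R^n}\ \|Ax-b\|^2+\lambda\sum_{i=1}^n(|x_i^k|+\varepsilon)^{p-1}|x_i|. \tag{1.2}$$

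If $\varepsilon=0$, an infinite weight fixes the corresponding variable at zero.

Chen and Zhou [3, Theorem 2.3] studied sequences that converge to a local minimizer $x^*$ with support $S$. Under a lower bound on $\lambda_{\min}(A_S^TA_S)$, and once $S$ is identified, they obtained linear convergence and the error bound

$$\|x^k-x^*\|\le\gamma\|x^{k+1}-x^k\|\qquad\text{for all large }k. \tag{1.3}$$

They proposed (1.3) as the basis of a stopping rule. Their constant $\gamma$ involves the inverse of a reduced Hessian.

Hu, Li, Meng and Yang [5, Theorem 3.2] later proved, for $\varepsilon=0$, that the reduced Hessian is positive definite at every local minimizer. Li, Meng and Yang [6] expressed the Kurdyka-Łojasiewicz modulus through its smallest eigenvalue. Wang, Zeng and Wang [9] obtained rates for a proximal IRL1 from the Kurdyka-Łojasiewicz exponent. These results do not say how close to singular the Hessian can be. Optimality along coordinate axes controls its diagonal, as in the lower bound theory of Chen, Xu and Ye [2] and the scalar thresholding rule [8], but not its smallest eigenvalue.

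In this paper, we find how large $\gamma$ can be at a global minimizer. For a local minimizer $x^*\ne0$ with support $S$, put

$$s=|S|,\qquad z_i=|x_i^*|+\varepsilon,\qquad R=\frac{\sum_{i\in S}z_i^p}{\min_{i\in S}z_i^p}.$$

Thus $R=s$ if $p=0$, or if the nonzero entries have equal magnitude. Fix $\eta\in[0,1)$ with $p+\eta>0$. We assume

$$\varepsilon\le\eta z_i,\qquad i\in S, \tag{1.4}$$

and strict complementarity,

$$2|a_i^T(Ax^*-b)|<\lambda\varepsilon^{p-1},\qquad i\notin S. \tag{1.5}$$

Both conditions are automatic if $\varepsilon=0$, and more generally if $\varepsilon\le\eta L$, where $L$ is the lower bound of [2] (see Corollary 2.1).

Let $\sigma=\sigma(p,\eta)$ be the unique number in $(2,4)$ such that

$$\int_0^\infty\Big[\varphi(1+t)+\varphi(|1-\eta-t|+\eta)+(1-p)t^2\Big]\frac{dt}{t^{\sigma+1}}=0. \tag{1.6}$$

We show that $\sigma(p,0)=3+p$ for $p>0$, and that $\sigma(p,\eta)\to3+p$ as $\eta\to0$ for every $p\in[0,1)$. Our main results concern global minimizers satisfying (1.4) and (1.5), with constants $c,C>0$ that depend only on $p$ and $\eta$.

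- Every IRL1 sequence converging to such a point satisfies (1.3) with $\gamma=CR^{1-2/\sigma}$, whatever $A$, $b$ and $\lambda$ are (Theorem 2.1).
- For every $s\ge2$, there is an instance with $R=s$ for which $\gamma\ge cs^{1-2/\sigma}$ is necessary on an open set of starting points. Its matrix has polylogarithmic condition number (Theorem 3.1).
- For $p>0$, the best bound in terms of $s$ alone lies between $(1-p/2)^{-s}$ and $C^s$ (Theorems 2.1 and 3.2).

The first two results also show that the worst asymptotic contraction factor is $1-\Theta(R^{-(1-2/\sigma)})$. For $p=1/2$ and $\varepsilon=0$, this is $1-\Theta(R^{-3/7})$. We do not claim that the IRL1 finds a global minimizer. Remark 3 shows that local and coordinatewise minimality together give no bound in terms of $R$ or $s$.

Our upper bound starts from the observation in [5] that the fourth derivative of the penalty is negative. We then average the optimality of $x^*$ along a line over many scales. The lower bound places the nonsmooth points of that line according to the same power law. It is modeled on equilibrium measures whose density vanishes quadratically at an interior point [4].

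We write $\|\cdot\|$ for the Euclidean norm, $a_i$ for the $i$th column of $A$, and $\kappa(A)$ for the spectral condition number. Except in Lemma 2.1, the constants $c,C$ depend only on $p$ and $\eta$ and may change from line to line. We set

$$q=\frac{1-p}{2},\qquad \tau=1-\eta,\qquad \chi(t)=\min\{t^4,t^2\}.$$

## 2 Convergence analysis

In this section, we identify the best constant in (1.3) and bound it at global minimizers. Let $x^*\neq0$ be a local minimizer, and define

$$D=\lambda(1-p)\,\mathrm{diag}\big((z_i^{p-2})_{i\in S}\big),\qquad H=2A_S^TA_S-D.$$

The optimality conditions on the support are

$$2a_i^T(Ax^*-b)=-\lambda\,\mathrm{sign}(x_i^*)z_i^{p-1}\quad(i\in S),\qquad H\succeq0. \tag{2.1}$$

In particular, $A_S$ has full column rank. The matrix $M=(2A_S^TA_S)^{-1}D$ is self-adjoint and positive definite for the inner product $v^TDv'$. Let $\mu_*\in(0,1]$ be its largest eigenvalue, and put

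$$\Gamma=\frac1{1-\mu_*}=1+\frac1{\theta_*},\qquad\text{where}\quad \theta_*=\min_{d\ne0}\frac{d^THd}{d^TDd}. \tag{2.2}$$

The first lemma adapts a standard argument for the power method. It shows that $\Gamma$ is the infimum of the constants $\gamma$ for which (1.3) holds along every sequence converging to $x^*$.

**Lemma 2.1.** *Suppose that (1.5) holds and $\mu_*<1$. Let a sequence generated by (1.2) converge to $x^*$. Then either $x^k=x^*$ for all large $k$, or there is an eigenvalue $\mu$ of $M$ such that*

$$\frac{\|x^{k+1}-x^*\|}{\|x^k-x^*\|}\to\mu,\qquad \frac{\|x^k-x^*\|}{\|x^{k+1}-x^k\|}\to\frac1{1-\mu}. \tag{2.3}$$

*For all $x^0$ in a nonempty open set, the sequence converges to $x^*$ and (2.3) holds with $\mu=\mu_*$.*

**Proof** For $x^k$ near $x^*$, let $y$ vanish outside $S$ and solve

$$2a_i^T(Ay-b)=-\lambda\,\mathrm{sign}(x_i^*)(|x_i^k|+\varepsilon)^{p-1},\qquad i\in S.$$

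Then $y$ is near $x^*$ and has the same signs. By (1.5), it satisfies the optimality conditions of (1.2) strictly outside $S$. All solutions of (1.2) have the same image under $A$, so they all vanish outside $S$. Since $A_S$ has full column rank, $x^{k+1}=y$. With $d^k=x_S^k-x_S^*$, we obtain

$$d^{k+1}=Md^k+O(\|d^k\|^2).$$

Hence, near $x^*$, the norm $\|d^k\|_D=((d^k)^TDd^k)^{1/2}$ decreases geometrically, and $d^k\ne0$ implies $d^{k+1}\neq0$.

Suppose that $d^k\ne0$. Let $v^k=d^k/\|d^k\|_D$ and $r(v)=\|Mv\|_D/\|v\|_D$. The Cauchy-Schwarz inequality gives $\|Mv\|_D^2\le\|v\|_D\|M^2v\|_D$, that is, $r(Mv)\ge r(v)$. Equality holds only if $v$ is an eigenvector of $M^2$, and hence of $M$. We have

$$v^{k+1}=\frac{Mv^k}{\|Mv^k\|_D}+O(\|d^k\|),\qquad r(v^{k+1})\ge r(v^k)-O(\|d^k\|).$$

The errors are summable, so $r(v^k)$ converges to some $\mu$. Every accumulation point $v$ of $\{v^k\}$ satisfies $r(Mv)=r(v)=\mu$, and thus $Mv=\mu v$. It follows that $d^{k+1}=\mu d^k+o(\|d^k\|)$, which gives (2.3).

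Finally, $\mu\ge r(v^0)-O(\|d^0\|)$ when $x^0$ is near $x^*$. If, in addition, $v^0$ is near an eigenvector for $\mu_*$, then $\mu$ exceeds all other eigenvalues. Hence $\mu=\mu_*$. □

Next we rewrite $f$ around $x^*$. Define

$$g_\eta(t)=\varphi(|1-\eta+t|+\eta),\qquad \Phi_\eta(t)=g_\eta(t)-t+qt^2,\qquad \Psi_\eta(t)=\frac{\Phi_\eta(t)+\Phi_\eta(-t)}2.$$

All three functions are nondecreasing in $\eta$, because $|1-\eta+t|+\eta=\max\{1+t,\,2\eta-1-t\}$. Near zero, $\Phi_\eta$ is smooth and is $O(|t|^3)$.

Let $d$ be supported on $S$, and write $d_i=\mathrm{sign}(x_i^*)z_iu_i$. From $\varphi(zt)-\varphi(z)=z^p\varphi(t)$ and the equations in (2.1), we obtain

$$f(x^*+d)-f(x^*)=\frac12d_S^THd_S+\lambda\sum_{i\in S}z_i^p\,\Phi_{\varepsilon/z_i}(u_i),\qquad \frac12d_S^TDd_S=\lambda q\sum_{i\in S}z_i^pu_i^2. \tag{2.4}$$

These identities use only the first-order conditions. We drop the subscript of $g,\Phi,\Psi$ when it equals the fixed number $\eta$.

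**Lemma 2.2.** *The following statements hold.*

*(1) $\Psi$ decreases on $[0,\tau]$ and increases on $[\tau,\infty)$. It has a single positive zero $t_0$. Moreover, $|\Psi|\le C\chi$, $\Psi(t)\le-ct^4$ on $[0,\tau]$, and $\Psi(t)/t^2\to q$ as $t\to\infty$.*

*(2) The function $I(\rho)=\int_0^\infty\Psi(t)t^{-\rho-1}dt$ has a unique zero $\sigma$ in $(2,4)$, and $I(\sigma-\delta)\ge c\delta$ for $0<\delta\le(\sigma-2)/2$.*

*(3) $\sigma(p,0)=3+p$ for $p>0$, and $\sigma(p,\eta)\to3+p$ as $\eta\to0$ for every $p\in[0,1)$.*

**Proof** On $[0,\tau]$ we have

$$\Psi(t)=\sum_{j\ge2}\frac{\varphi^{(2j)}(1)}{(2j)!}t^{2j},$$

and every coefficient is negative. On $[\tau,\infty)$, the function

$$2\Psi(t)=\varphi(1+t)+\varphi(t-1+2\eta)+2qt^2$$

is increasing. This proves (1).

By (1), $I(\rho)\to+\infty$ as $\rho\downarrow2$ and $I(\rho)\to-\infty$ as $\rho\uparrow4$. Also,

$$\frac{d}{d\rho}\big(t_0^\rho I(\rho)\big)=-\int_0^\infty\Psi(t)\log(t/t_0)\,(t/t_0)^{-\rho}\frac{dt}t<0,$$

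and this derivative is continuous in $\rho$. This proves (2). Equation (1.6) is $I(\sigma)=0$.

Now let $\eta=0$ and $p>0$. The substitution $t=1/y$ gives

$$2p\,I(3+p)=\int_0^\infty\Big[y^2\big(|y+1|^p+|y-1|^p\big)-2y^{2+p}+p(1-p)y^p\Big]dy. \tag{2.5}$$

For $Y>1$, the integral of the first term over $[0,Y]$ equals $\int_{1-Y}^{1+Y}(v-1)^2|v|^pdv$, which is

$$\frac{(Y+1)^{p+3}+(Y-1)^{p+3}}{p+3}-2\,\frac{(Y+1)^{p+2}-(Y-1)^{p+2}}{p+2}+\frac{(Y+1)^{p+1}+(Y-1)^{p+1}}{p+1}.$$

As $Y\to\infty$, this equals

$$\frac{2Y^{p+3}}{p+3}-\frac{p(1-p)}{p+1}Y^{p+1}+O(Y^{p-1}).$$

The other two terms in (2.5) cancel the two leading terms. Hence $I(3+p)=0$.

By dominated convergence, the same identity holds for $p=\eta=0$. In that case $\Psi_0$ has an integrable logarithmic singularity and still changes sign once. Thus, for every $p\in[0,1)$, the integral $I$ formed with $\Psi_0$ is positive for $\rho<3+p$ and negative for $\rho>3+p$. Since $\Psi_\eta$ decreases to $\Psi_0$ as $\eta\downarrow0$, the limit in (3) follows. □

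**Theorem 2.1.** *Let $x^*\ne0$ be a global minimizer of (1.1) satisfying (1.4). Then $\mu_*<1$, and*

$$\Gamma\le CR^{1-2/\sigma},\qquad \Gamma\le C^s. \tag{2.6}$$

*If (1.5) also holds, then every sequence generated by (1.2) that converges to $x^*$ satisfies (1.3) for each $\gamma>\Gamma$. Its asymptotic contraction factor is at most $1-1/\Gamma$.*

**Proof** Let $d$ attain the minimum in (2.2), extended by zero outside $S$. Scale it so that the vector $u$ in (2.4) has $\max_i|u_i|=1$. Put

$$m_i=\frac{z_i^p}{\min_{j\in S}z_j^p}\ge1,\qquad W=\sum_{i\in S}m_iu_i^2,\qquad E=q\theta_*W.$$

Then $\sum_i m_i=R$. Average the inequalities $f(x^*\pm td)\ge f(x^*)$. By (2.4), (1.4) and monotonicity in $\eta$,

$$Et^2+\sum_{i\in S}m_i\Psi(t|u_i|)\ge0\qquad\text{for all }t\geq0. \tag{2.7}$$

Taking $t=\tau$ and using Lemma 2.2(1), we find

$$1\le\sum_{i\in S}m_iu_i^4\le CE. \tag{2.8}$$

In particular, $\theta_*>0$ and $\mu_*<1$.

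To prove the first bound, let $K(a)=\int_0^a\Psi(t)t^{-\sigma-1}dt$. Since $K(\infty)=0$ and $\Psi$ changes sign once, $K$ is negative on $(0,\infty)$. Lemma 2.2(1) and the identity $K(a)=-\int_a^\infty\Psi(t)t^{-\sigma-1}dt$ give

$$K(a)\ge-Ca^{4-\sigma}\quad(a\ge0),\qquad K(a)\le-ca^{2-\sigma}\quad(a\ge1).$$

For $Y\ge1$, multiply (2.7) by $t^{-\sigma-1}$ and integrate over $[\tau,Y]$. We obtain

$$\begin{aligned}
0&\le CE+\sum_{i\in S}m_i|u_i|^\sigma\big(K(Y|u_i|)-K(\tau|u_i|)\big)\\
&\le CE+C\sum_{i\in S}m_iu_i^4-cY^{2-\sigma}\sum_{|u_i|\ge1/Y}m_iu_i^2.
\end{aligned}$$

By (2.8), the indices with $|u_i|\ge1/Y$ contribute at most $CEY^{\sigma-2}$ to $W$. The remaining indices contribute at most $RY^{-2}$, which is at most $CERY^{-2}$, again by (2.8). With $Y=R^{1/\sigma}$, we get

$$W\le CER^{1-2/\sigma}=Cq\theta_*WR^{1-2/\sigma}.$$

Together with (2.2), this gives the first bound.

For the second bound, order the indices so that $|u_1|\ge\dots\ge|u_s|$, and let $\nu_i=m_iu_i^2$. If $u_j\ne0$, take $t=\tau/|u_j|$ in (2.7). The terms with $i>j$ are nonpositive. The $j$th term is at most $-c\nu_jt^2$, and each term with $i<j$ is at most $C\nu_it^2$. Hence

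$$\nu_j\le C\Big(E+\sum_{i<j}\nu_i\Big),$$

which also holds if $u_j=0$. By induction, $W\le(1+C)^sE$, and the second bound follows. The statements about (1.2) follow from Lemma 2.1. □

The next corollary gives a constant that is available before the algorithm is run. For $A\ne0$, let

$$L=\Big(\frac{\lambda(1-p)}{2\max_i\|a_i\|^2}\Big)^{1/(2-p)}.$$

For $p>0$, this is the lower bound of [2] in our normalization.

**Corollary 2.1.** *If $\varepsilon\le\eta L$, then every nonzero global minimizer satisfies (1.4), (1.5) and*

$$\Gamma\le C\Big(\frac{\|b\|^2}{\lambda L^p}\Big)^{1-2/\sigma}.$$

**Proof** The inequality $H_{ii}\ge0$ gives $z_i\ge L$ for $i\in S$, and hence (1.4).

Suppose that $\varepsilon>0$ and that (1.5) fails at some $i\notin S$. By stationarity, it fails with equality. Moving $x_i$ by $t>0$ in the appropriate direction then changes $f$ by

$$(\|a_i\|^2-\lambda q\varepsilon^{p-2})t^2+O(t^3).$$

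This is negative for small $t$ because $\varepsilon<L$, a contradiction.

Finally, $f(x^*)\le f(0)$ gives

$$\|b\|^2\ge\lambda\sum_{i\in S}\big(\varphi(z_i)-\varphi(\eta z_i)\big)=\lambda|\varphi(\eta)|\sum_{i\in S}z_i^p\ge\lambda|\varphi(\eta)|L^pR.$$

Now apply Theorem 2.1. □

**Remark 1.** The proof of (2.6) uses minimality only on the line through $x^*$ in the direction $d$. If a local minimizer satisfying (1.4) violates (2.6), then this line contains a point with a smaller objective value.

## 3 Sharpness of the error bounds

In this section, we construct global minimizers at which the bounds in (2.6) are attained, up to the value of $C$. The first lemma reduces global minimality to an inequality on one line. Put $\alpha=1$ if $\eta>0$, and $\alpha=p$ if $\eta=0$. Then $|g(t+v)-g(t)|\le C|v|^\alpha$ for all $t,v$.

**Lemma 3.1.** *There are constants $B_0\ge1$ and $C_0$, depending only on $p$ and $\eta$, such that for all $B\ge B_0$ and $t,v\in\mathbb R$,*

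$$\Phi(t+v)+\frac B2v^2\ge\Phi(t)-\beta\chi(t),\qquad\text{where}\quad\beta=C_0B^{-\alpha/(2-\alpha)}. \tag{3.1}$$

**Proof** First let $|t|\le\tau/2$. We claim that

$$\Phi(t+v)\ge\Phi(t)+\Phi'(t)v-Cv^2\qquad\text{for all }v.$$

For $|v|\le\tau/4$, this is Taylor's formula. For larger $|v|$, it holds because $\Phi$ is bounded below while $\Phi(t)$ and $\Phi'(t)$ are bounded. Since $|\Phi'(t)|\le Ct^2$, minimizing over $v$ shows that the left side of (3.1) is at least $\Phi(t)-Ct^4/B$ for large $B$.

Now let $|t|\ge\tau/2$. Then

$$\Phi(t+v)-\Phi(t)+\frac B2v^2\ge-C|v|^\alpha-(1+|t|)|v|+\frac B2v^2\ge-CB^{-\alpha/(2-\alpha)}-\frac{(1+|t|)^2}{B}.$$

Here $\chi(t)\ge c(1+|t|)^2$. Since $B^{-1}\le B^{-\alpha/(2-\alpha)}$, both cases give (3.1). □

We now describe the instances. Let $n=s$ and $\lambda=1$. Choose numbers $z_i>\varepsilon$, a vector $u\ne0$, and parameters $\theta>0$ and $B\ge B_0$. Equip $\mathbb R^s$ with the norm $|y|_z^2=\sum_iz_i^py_i^2$.

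Given $d\in\mathbb R^s$, write

$$(d_i/z_i)_{i}=tu+v,$$

where $v$ is orthogonal to $u$ for this norm. Let $A$ be the symmetric positive definite matrix defined by

$$\|Ad\|^2=q(1+\theta)t^2|u|_z^2+(q+B)|v|_z^2, \tag{3.2}$$

and set

$$x_i^*=z_i-\varepsilon,\qquad b=Ax^*+\tfrac12A^{-1}(z_i^{p-1})_i.$$

The equations in (2.1) hold, and

$$\tfrac12d^THd=q\theta t^2|u|_z^2+B|v|_z^2.$$

Thus $x^*$ is a strict local minimizer with $\Gamma\ge1+1/\theta$. Condition (1.5) is void because $x^*$ has no zero entries.

If $\varepsilon/z_i\ge\eta$ for all $i$, then (2.4), monotonicity in $\eta$ and Lemma 3.1 give

$$f(x^*+d)-f(x^*)\ge q\theta t^2|u|_z^2+\frac B2|v|_z^2+\sum_{i=1}^sz_i^p\big(\Phi(tu_i)-\beta\chi(tu_i)\big). \tag{3.3}$$

It remains to choose $u$ so that the last sum is not too negative. The next lemma does this with a constant independent of the number of terms.

**Lemma 3.2.** *There are constants $c_1\in(0,1]$ and $C_1>0$, depending only on $p$ and $\eta$, with the following property. If $0<\delta\le(\sigma-2)/2$, $\rho=\sigma-\delta$ and $0\le\beta\le c_1\delta$, then*

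$$\sum_{j=1}^N(\Psi-\beta\chi)(tj^{-1/\rho})\ge-C_1t^2\qquad\text{for all }N\ge1,\ t\ge0.$$

**Proof** Let $G=\Psi-\beta\chi$ and $J(a)=\int_a^\infty G(y)y^{-\rho-1}dy$. We first show that $J(a)\ge0$ for all $a>0$.

For $a\le t_0$, Lemma 2.2 gives

$$\int_a^\infty\Psi(y)y^{-\rho-1}dy\ge I(\rho)\ge c\delta.$$

For $a\ge t_0$, the same integral is at least $ca^{2-\rho}$, since $\Psi\ge0$ on $[t_0,\infty)$ and $\Psi(y)\ge cy^2$ for $y\ge2t_0$. On the other hand, $\rho$ stays in a compact subset of $(2,4)$, so

$$\int_a^\infty\chi(y)y^{-\rho-1}dy\le C\min\{1,a^{2-\rho}\}.$$

Hence $J\ge0$ if $c_1$ is small enough. Also, $J(t)\le Ct^{2-\rho}$ because $G(y)\le Cy^2$.

For $t>0$, a change of variables now gives

$$\int_1^{N+1}G(ty^{-1/\rho})\,dy=\rho t^\rho\Big(J\big(t(N+1)^{-1/\rho}\big)-J(t)\Big)\ge-Ct^2.$$

The sum in the lemma differs from this integral by at most the total variation of $G$ on $[0,t]$. The function $\chi$ is monotone there, and $\Psi$ has at most two monotone pieces. By Lemma 2.2(1), this variation is at most $Ct^2$. □

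**Theorem 3.1.** *Let $s\ge2$ and $0<\delta\le(\sigma-2)/2$. There are $A\in\mathbb R^{s\times s}$ and $b\in\mathbb R^s$ such that problem (1.1), with $\lambda=1$ and $\varepsilon=\eta$, has the unique global minimizer $x^*=(1-\eta,\dots,1-\eta)^T$. This point satisfies (1.4), (1.5), $R=s$ and*

$$\Gamma\ge cs^{1-2/(\sigma-\delta)},\qquad\kappa(A)\le C\delta^{1/2-1/\alpha}. \tag{3.4}$$

*In particular, there are such instances with*

$$\Gamma\ge cs^{1-2/\sigma},\qquad\kappa(A)\le C(\log s)^{1/\alpha-1/2}. \tag{3.5}$$

**Proof** Let $\rho=\sigma-\delta$, $N=\lfloor s/2\rfloor$ and $z_i=1$ for all $i$. Let $u$ have the entries

$$\pm j^{-1/\rho},\qquad j=1,\dots,N,$$

together with one zero entry if $s$ is odd. Choose $B=C\delta^{-(2-\alpha)/\alpha}$, with $C$ so large that $B\ge B_0$ and $\beta\le c_1\delta$. Set

$$\theta=\frac{3C_1}{q\|u\|^2}.$$

Since the entries of $u$ occur in opposite pairs, Lemma 3.2 gives

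$$\sum_{i=1}^s\big(\Phi(tu_i)-\beta\chi(tu_i)\big)=2\sum_{j=1}^N(\Psi-\beta\chi)(|t|j^{-1/\rho})\ge-2C_1t^2.$$

By (3.3),

$$f(x^*+d)-f(x^*)\ge C_1t^2+\frac B2\|v\|^2>0\qquad\text{for }d\ne0.$$

Thus $x^*$ is the unique global minimizer.

We have $\|u\|^2\ge2N^{1-2/\rho}$, so $\Gamma\ge1/\theta\ge cs^{1-2/\rho}$. The eigenvalues of $A^TA$ are $q(1+\theta)$ and $q+B$, and $q\theta\le3C_1/2$. Hence $\kappa(A)^2\le CB$, which proves (3.4).

For (3.5), take $\delta=\min\{(\sigma-2)/2,\,1/\log s\}$. Then

$$s^{-2/\rho}=s^{-2/\sigma}s^{-2\delta/(\rho\sigma)}\ge e^{-1/2}s^{-2/\sigma}.\qquad\square$$

Theorems 2.1 and 3.1 determine the worst case. For $r\ge2$, take the supremum over all instances and all nonzero global minimizers satisfying (1.4), (1.5) and $R\le r$. Then

$$c\,r^{1-2/\sigma}\le\sup\Gamma\le C\,r^{1-2/\sigma}.$$

By Lemma 2.1, the constant $\Gamma$ is realized by the IRL1 from an open set of starting points. By (3.4), every smaller exponent is already exceeded by matrices whose condition number is bounded independently of $s$.

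**Remark 2.** Let $p>0$, and take the matrix constructed for $\eta=0$. Inequality (3.3) holds for every $\varepsilon\in[0,1)$, with $x_i^*=1-\varepsilon$ and the corresponding $b$. Hence the lower bound $cs^{(1+p)/(3+p)}$ also holds for arbitrarily small positive $\varepsilon$, including the range $\varepsilon<L$ of [3]. For $\varepsilon=0$, these instances satisfy $\|b\|^2\le CBs$ and $L^{-p}\le CB^{p/(2-p)}$. Thus Corollary 2.1 with $\eta=0$ is sharp up to logarithmic factors.

For the log-sum problem, $R=s$, so the worst case is polynomial in the sparsity. The last theorem shows that this fails for every $p>0$.

**Theorem 3.2.** *Let $0<p<1$, $\varepsilon\ge0$, $s\ge1$ and $1<\gamma<(1-p/2)^{-s}$. There is an instance of (1.1) with $n=s$ whose unique global minimizer has $s$ nonzero entries and satisfies $\Gamma\ge\gamma$. All its entries can be made arbitrarily large, so (1.4) can be met for any given $\eta>0$.*

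**Proof** We apply (3.3) with $\eta=0$, which is allowed for every $\varepsilon\ge0$. Let $h(t)=-\Phi_0(t)/t^2$, with $h(0)=0$. This function is continuous and tends to $-q$ as $|t|\to\infty$. We claim that

$$h(t)\le q\xi,\qquad\text{where}\quad\xi=\frac{2-p}{p}.$$

With $y=1+t$, the claim reads $|y|^p+(1-p)y^2\ge(2-p)y$. This is clear for $y\le0$. For $y>0$, it is the weighted arithmetic-geometric mean inequality.

Put $\nu_j=\xi^{-1}(1+\xi^{-1})^{j-1}$. Then

$$\xi\nu_j-\sum_{i<j}\nu_i=1,\qquad W:=\sum_{i=1}^s\nu_i=(1-p/2)^{-s}-1.$$

For small $\omega>0$, choose $u_i=\omega^i$ and $z_i=(\nu_i/u_i^2)^{1/p}$. Then $|u|_z^2=W$, and every $z_i$ tends to infinity as $\omega\to0$. We show that

$$\limsup_{\omega\to0}\ \sup_{t\in\mathbb R}\ \sum_{i=1}^s\nu_ih(t\omega^i)\le q. \tag{3.6}$$

Any sequence of pairs $(t,\omega)$ with $\omega\to0$ has a subsequence and an index $j$ such that $|t\omega^i|\to\infty$ for $i<j$ and $t\omega^i\to0$ for $i>j$. Along this subsequence, the upper limit of the sum is at most

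$$q\xi\nu_j-q\sum_{i<j}\nu_i=q.$$

This proves (3.6).

Set $\theta=1/(\gamma-1)$, so that $\theta W>1$. Since $\chi(t)\le t^2$, (3.3) gives

$$f(x^*+d)-f(x^*)\ge t^2\Big(q\theta W-\sum_{i=1}^s\nu_ih(tu_i)-\beta W\Big)+\frac B2|v|_z^2.$$

By (3.6), the expression in parentheses is positive for all $t$ if $\omega$ is small and $B$ is large. Hence $x^*$ is the unique global minimizer, and $\Gamma\ge1+1/\theta=\gamma$. □

Together with Theorem 2.1, this shows that the worst case in terms of $s$ alone is $\exp(\Theta(s))$ for $p>0$. We have not determined the base of the exponential.

**Remark 3.** Chen and Zhou [3, Theorem 2.1] give conditions under which the limit of the IRL1 minimizes $f$ along coordinate half-lines. Even minimality along whole coordinate lines cannot replace global minimality in Theorem 2.1. In (3.2), take $s=2$, $z=(1,1)^T$, $u=(1,-1)^T$, $\varepsilon=\eta$ and $B=B_0$. For either coordinate vector $e_i$, (2.4) and the case $t=0$ of Lemma 3.1 give

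$$f(x^*+ye_i)-f(x^*)=\frac{q\theta}{2}y^2+\frac B2y^2+\Phi(y)\ge0,\qquad y\in\mathbb R.$$

Thus $x^*$ is a strict local minimizer and a global minimizer in each coordinate, with $R=s=2$. Yet $\Gamma\ge1+1/\theta$ is unbounded as $\theta\to0$.
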